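\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tldr}[2]{\begin{center}\fbox{\parbox{0.92\linewidth}{\textbf{TL;DR}\\ \textbf{Q:} #1\\ \textbf{A:} #2}}\end{center}}

\title{Three Moves Suffice: A Short Constraint Analysis\\ for Contracts Paid with Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In collaborative machine learning (CML), a coordinator can pay for data with models of different accuracy. The main theorem of Wang, Wu, Liu and Low reduces the incentive constraints of such a contract to monotone contributions and binding downward adjacent comparisons. This paper gives a short, elementary proof of a corrected form of that theorem. The correction is unavoidable: there are two-type instances of the original model in which no feasible contract has the asserted form. Using three modifications of a contract, we obtain an exact formula for the slack in each downward comparison at an optimum. The formula establishes the reduction precisely when it is true, which includes all sufficiently large collaborations. The same modifications prove weak efficiency and the break-even condition without any added hypothesis. The argument needs no induction, multipliers, derivatives or concavity.
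\end{abstract}

\section{Introduction}
Parties that pool their data can train a better model than each would train alone, but each would like the others to bear the cost of collection. A coordinator can respond by giving better models to larger contributors \citep{karimireddy2022}. If collection costs are private, she must offer a menu from which every party willingly selects the option intended for it.

\citet{wang2024}, hereafter WWLL, formulate this task as an optimization problem over contributions and expected rewards. Their Theorem~1 replaces the incentive constraints by two requirements: contributions increase as costs fall, and each type is indifferent between its own option and that of the next more costly type. We call this statement the \emph{reduction}. Their proof, the only one we know for this model, combines two chains of inequalities with a backward induction that solves a linear system at each stage. Two companion properties take a Karush--Kuhn--Tucker (KKT) analysis and six further lemmas.

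Two features separate this problem from textbook screening. Reservation utilities vary with the type, so the coordinator cannot always ask for more data. The ceiling on expected rewards also varies with the type, so she cannot always offer a better model. When both obstacles occur together, the reduction fails. \emph{The theorem therefore cannot be proved in its original generality}, and we prove an exact replacement. Our contributions are the following:
\begin{itemize}
\item We give a \emph{short proof of a formula} for the slack in every downward comparison, and hence a necessary and sufficient condition for the reduction. The two companion properties are boundary cases of this proof.
\item We \emph{recover the full reduction} for large collaborations. We also recover it when all types share one reward ceiling, the case that the original argument covers. That case needs only one of our three moves.
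\item We give a \emph{counterexample} to the unconditional statement that meets all the assumptions of WWLL.
\end{itemize}
Appendix~B.1 identifies the earlier ideas on which the proof draws.

\section{Problem Setup}
\paragraph{Parties and Types.}
There are $N$ parties and $I\ge2$ types, with per-unit costs $c_1>\dots>c_I>0$. The vector of type counts is $n\sim\mathrm{Mul}(N,p)$, where every $p_i>0$. Training on $x\ge0$ units of data gives accuracy $a(x)\in[0,1]$, which is worth $V(x)\triangleq v(a(x))$. We assume only that $a$ and $v:[0,1]\to\mathbb{R}$ are continuous and strictly increasing. WWLL also assume smoothness and concavity.

\paragraph{Training Alone.}
The reservation utility of type $i$ is
\[
f_i\triangleq\max_{x\ge0}\,\{V(x)-c_ix\}.
\]
Fix a maximizer $\bar m_i$, which exists because $V$ is bounded and continuous. We call $(V(\bar m_i),\bar m_i)$ the \emph{stand-alone option} of type $i$.

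\paragraph{Models as Rewards.}
A contract assigns to type $i$ an expected reward $t_i$, in monetary units, and a contribution $m_i\ge0$. Its utility is $u_i\triangleq t_i-c_im_i$. No reward can be better than the jointly trained model, so $t_i$ is subject to the ceiling
\[
B_i(m)\triangleq\E\big[V(n\cdot m)\mid n_i\ge1\big].
\]

\section{Optimal Contracting in CML}
\paragraph{The Coordinator's Problem.}
The constraint analysis of WWLL concerns their \emph{first-moment problem}, which is to maximize $\E[a(n\cdot m)]$ subject to
\begin{align}
u_i&\ge f_i &&\forall i, \tag{IR}\\
u_i&\ge t_j-c_im_j &&\forall i,j, \tag{IC}\\
t_i&\le B_i(m) &&\forall i. \tag{BC}
\end{align}
These are the individual rationality, incentive compatibility and budget constraints. An optimal contract always exists (Appendix~B.2). Our main proof uses just two facts about the objective and the ceilings:
\begin{itemize}
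\item[(M)] Raising one or more contributions strictly raises the objective and lowers no ceiling.
\item[(S)] $B_i(m)\ge V(m_i)$, because $n\cdot m\ge m_i$ whenever $n_i\ge1$.
\end{itemize}

\paragraph{The Reduction.}
Theorem~1 of WWLL declares (IC) equivalent to
\begin{equation}
m_i\ge m_{i-1}\quad\text{and}\quad t_i-c_im_i=t_{i-1}-c_im_{i-1},\qquad i=2,\dots,I. \tag{R}
\end{equation}
Their proof of the passage from (IC) to (R) uses optimality, as it must, since (IC) alone does not force equalities. The content of the theorem is thus that \emph{(R) implies (IC), and every optimal contract satisfies (R)}.\footnote{The printed theorem has $t_j-c_jm_j$ on the right of (IC). This is a misprint, as it would make all utilities equal. The model and proofs of WWLL use $t_j-c_im_j$.}

\section{Contracting with Private Costs}
\subsection{Constraint analysis}
\paragraph{Neighboring Types.}
For $i\ge2$, write $\Delta t_i=t_i-t_{i-1}$ and $\Delta m_i=m_i-m_{i-1}$. We begin with a standard fact.

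\begin{lemma}\label{lem:adj}
A contract satisfies (IC) if and only if
\begin{equation}\label{eq:adj}
c_i\,\Delta m_i\ \le\ \Delta t_i\ \le\ c_{i-1}\,\Delta m_i,\qquad i=2,\dots,I.
\end{equation}
In that case $\Delta m_i\ge0$ and $\Delta t_i\ge0$ for all $i\ge2$.
\end{lemma}

We call the left inequality in \eqref{eq:adj} the downward comparison $D_i$, and the right one the upward comparison $U_i$. The slack in $D_i$ is
\[
s_i\triangleq\Delta t_i-c_i\Delta m_i=u_i+c_im_{i-1}-t_{i-1}.
\]
An incentive compatible contract satisfies (R) exactly when $s_2=\dots=s_I=0$.

\paragraph{The Exact Reduction.}
Our main result evaluates these slacks.

\begin{theorem}\label{thm:main}
Condition (R) implies (IC). Conversely, every optimal contract has nondecreasing contributions and rewards, and satisfies
\begin{equation}\label{eq:slack}
s_i=\max\big\{0,\ f_i+c_im_{i-1}-B_{i-1}(m)\big\},\qquad i=2,\dots,I.
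\end{equation}
In particular, it satisfies (R) if and only if
\begin{equation}\label{eq:crit}
B_{i-1}(m)-c_im_{i-1}\ge f_i,\qquad i=2,\dots,I.
\end{equation}
Whether or not \eqref{eq:crit} holds, it satisfies $t_I=B_I(m)$ and $u_1=f_1$.
\end{theorem}

All proofs are in Appendix~A. The intuition is that slack in $D_i$ gives the coordinator two ways to collect more data. She can buy more from type $i-1$ with a better model, unless that type is at its ceiling. She can also demand more from type $i$ without compensation, unless that type is at its reservation utility. Slack survives only if both ways are blocked, and then its size is the one in \eqref{eq:slack}.

\paragraph{Weak Efficiency and Breaking Even.}
The identity $t_I=B_I(m)$ is the weak efficiency property of WWLL (their Proposition~7). The identity $u_1=f_1$, together with its consequence $t_j-c_1m_j\le f_1$ under (IC), is their break-even condition (Proposition~8). Both are therefore true as originally stated.

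\subsection{When the reduction holds}
\paragraph{A Common Ceiling.}
The reduction is unconditional if the ceiling does not depend on the type.

\begin{corollary}\label{cor:common}
Replace $B_1,\dots,B_I$ by a single nondecreasing function $B(m)$, for example $\E[V(n\cdot m)]$. Then every optimal contract satisfies (R).
\end{corollary}

\paragraph{Large Collaborations.}
With the original ceilings, it is enough to have many participants.

\begin{corollary}\label{cor:large}
Every optimal contract satisfies (R) if $N\bar m_1\ge\max_i\bar m_i$. Moreover, for any fixed $a,v,c,p$, including those with $\bar m_1=0$, every optimal contract satisfies (R) once $N$ is sufficiently large.
\end{corollary}

The first condition covers every $N$ when no type would collect data on its own.

\subsection{When the reduction fails}
\paragraph{A Dominant Type.}
A party with very cheap data may do better alone than with any option that can be promised to a costly party.

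\begin{proposition}\label{prop:fail}
Let $I=2$ and fix $a,v,N,p$ and $c_1$. For all sufficiently small $c_2>0$, no feasible contract satisfies (R). One such instance is
\[
a(x)=\frac{x}{1+x},\qquad v(y)=y,\qquad N=2,\qquad p=\Big(\frac12,\frac12\Big),\qquad c=\Big(\frac14,\frac1{2500}\Big).
\]
\end{proposition}

This instance has $a'>0$, $a''<0$, $v'>0$, $v''=0$ and positive reservation utilities, so it meets all the assumptions of WWLL. Its first-moment problem has an optimum, whereas their simplified problem, which imposes (R), is infeasible.

The gap is in their Lemma~3. That proof raises $t_{i-1}$ to a value no larger than $t_i$ and concludes that the new contract is feasible. This respects a common ceiling. In the stated model, however, $t_i$ is bounded by $B_i$, while the new reward must be bounded by $B_{i-1}$, which can be smaller.

\paragraph{A Simplified Problem for Every Instance.}
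When \eqref{eq:crit} holds at all optima, imposing (R) and $u_1=f_1$ leaves the set of optima unchanged, and the simplified problem of WWLL is valid. In general, one can impose (IR), (BC) and \eqref{eq:adj} instead. By Lemma~\ref{lem:adj} this problem is always exact. It has $4I-2$ constraints, the same number as theirs, and it is convex when $a$ and $v$ are concave.

\section{Conclusion}
Three elementary changes to a contract determine which downward comparisons bind when models are the rewards. A comparison is slack at an optimum only if the costlier type already receives the whole jointly trained model and the cheaper type earns just its reservation utility. This can happen when costs are far apart, and it ceases to happen as the collaboration grows.

\begin{thebibliography}{9}
\bibitem[Bolton and Dewatripont(2005)]{bolton2005}
Bolton, P.; and Dewatripont, M. 2005. \emph{Contract Theory}. MIT Press.

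\bibitem[Carroll(2012)]{carroll2012}
Carroll, G. 2012. When Are Local Incentive Constraints Sufficient? \emph{Econometrica}, 80(2): 661--686.

\bibitem[Jullien(2000)]{jullien2000}
Jullien, B. 2000. Participation Constraints in Adverse Selection Models. \emph{Journal of Economic Theory}, 93(1): 1--47.

\bibitem[Karimireddy et~al.(2022)]{karimireddy2022}
Karimireddy, S.~P.; Guo, W.; and Jordan, M.~I. 2022. Mechanisms that Incentivize Data Sharing in Federated Learning. arXiv:2207.04557.

\bibitem[Lewis and Sappington(1989)]{lewis1989}
Lewis, T.~R.; and Sappington, D.~E.~M. 1989. Countervailing Incentives in Agency Problems. \emph{Journal of Economic Theory}, 49(2): 294--313.

\bibitem[Maskin and Riley(1984)]{maskin1984}
Maskin, E.; and Riley, J. 1984. Monopoly with Incomplete Information. \emph{RAND Journal of Economics}, 15(2): 171--196.

\bibitem[Wang et~al.(2024)]{wang2024}
Wang, B.; Wu, Z.; Liu, F.; and Low, B.~K.~H. 2024. Paid with Models: Optimal Contract Design for Collaborative Machine Learning. arXiv:2412.11122.

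\bibitem[Yang(2026)]{yang2026}
Yang, F. 2026. Screening Frontiers. arXiv:2602.20087.
\end{thebibliography}

\appendix
\section{Theoretical Proofs}
\subsection{Constraint Analysis}

\begin{proof}[Proof of Lemma~\ref{lem:adj} (Neighboring types)]
The inequalities \eqref{eq:adj} are the two (IC) constraints between types $i-1$ and $i$. Since $c_{i-1}>c_i>0$, they force $\Delta m_i\ge0$ and then $\Delta t_i\ge0$. For $j<k$, summing them over $j<i\le k$ and using $c_k\le c_i<c_{i-1}\le c_j$ gives
\[
c_k(m_k-m_j)\le t_k-t_j\le c_j(m_k-m_j).
\]
These are the two (IC) constraints between types $j$ and $k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} (The exact reduction)]
Condition (R) implies \eqref{eq:adj}, so Lemma~\ref{lem:adj} gives both the first assertion and the monotonicity. Fix an optimal contract. By (M), no feasible modification can raise some contributions while leaving the rest unchanged. We prove three claims by exhibiting such a modification whenever the claim fails. Comparisons with an index outside $\{2,\dots,I\}$ are absent and are to be ignored.

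\medskip
\noindent\underline{Claim 1}: \emph{If $i=I$ or $s_{i+1}>0$, then $t_i=B_i(m)$.}

Otherwise, add $(c_i\varepsilon,\varepsilon)$ to $(t_i,m_i)$. All utilities are unchanged, as are the slacks in $D_i$ and $U_{i+1}$, and $U_i$ loosens. Only $D_{i+1}$ and the budget constraint of type $i$ can tighten. Both are strict, so the move is feasible for small $\varepsilon>0$.

\medskip
\noindent\underline{Claim 2}: \emph{If $u_i=f_i$, then $m_i\ge\bar m_i$.}

Otherwise, give type $i$ its stand-alone option. This raises $m_i$ and leaves all utilities unchanged. (BC) holds by (S) and (M). (IC) holds because the new option is worth $V(\bar m_i)-c_j\bar m_i\le f_j\le u_j$ to any type $j$.

\medskip
\noindent\underline{Claim 3}: \emph{If $i=1$ or $s_i>0$, then $u_i=f_i$.}

Otherwise, let $k\ge i$ be the largest index such that $u_j>f_j$ for all $i\le j\le k$. Add $\varepsilon$ to each of $m_i,\dots,m_k$, keeping the rewards fixed. Only (IR) for these types, $D_i$ and $U_{k+1}$ can tighten. All but the last are strict by assumption. If $k<I$, then $u_{k+1}=f_{k+1}$, and Claim~2 gives
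\begin{align*}
t_{k+1}-c_km_{k+1}
&=f_{k+1}-(c_k-c_{k+1})m_{k+1}\\
&\le f_{k+1}-(c_k-c_{k+1})\bar m_{k+1}
=V(\bar m_{k+1})-c_k\bar m_{k+1}\le f_k<u_k.
\end{align*}
Thus $U_{k+1}$ is strict too, and the move is feasible for small $\varepsilon>0$.

\medskip
Claims 1 and 3 give $t_I=B_I(m)$ and $u_1=f_1$. For $i\ge2$, feasibility gives $s_i\ge0$ and
\[
s_i=u_i+c_im_{i-1}-t_{i-1}\ \ge\ f_i+c_im_{i-1}-B_{i-1}(m).
\]
If $s_i>0$, this is an equality, by Claim~1 for type $i-1$ and Claim~3 for type $i$. This proves \eqref{eq:slack}, and the criterion \eqref{eq:crit} follows.
\end{proof}

\subsection{When the Reduction Holds}

\begin{proof}[Proof of Corollary~\ref{cor:common} (A common ceiling)]
Claim~1 uses only Lemma~\ref{lem:adj} and (M), so it still applies. If $s_i>0$, it gives $t_{i-1}=B(m)\ge t_i$. This contradicts $\Delta t_i=s_i+c_i\Delta m_i>0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:large} (Large collaborations)]
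Suppose that $s_i>0$ at an optimum, and put $x=\bar m_i$. Claim~3 gives $t_{i-1}-c_im_{i-1}<u_i=V(x)-c_ix$, while (IR) gives $t_{i-1}-c_{i-1}m_{i-1}\ge V(x)-c_{i-1}x$. Together these read
\[
c_{i-1}(m_{i-1}-x)\le t_{i-1}-V(x)<c_i(m_{i-1}-x).
\]
Since $c_{i-1}>c_i$, it follows that $x>m_{i-1}\ge0$. With Claim~1, we obtain
\begin{equation}\label{eq:low}
B_{i-1}(m)=t_{i-1}<V(x).
\end{equation}
Claims 2 and 3 also give $m_1\ge\bar m_1$ and $m_i\ge x$.

If $N\bar m_1\ge x$, then $n\cdot m\ge Nm_1\ge x$ for every $n$, contradicting \eqref{eq:low}. This proves the first assertion.

For the second, let $q_N=\Pr(n_i\ge2\mid n_{i-1}\ge1)$, which tends to $1$ as $N\to\infty$. Then
\[
B_{i-1}(m)\ge q_NV(2x)+(1-q_N)V(0).
\]
The right side does not depend on the contract and tends to $V(2x)>V(x)$. This contradicts \eqref{eq:low} once $N$ exceeds a threshold depending only on $i,a,v,c,p$. Take the largest of these finitely many thresholds.
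\end{proof}

\subsection{When the Reduction Fails}

\begin{proof}[Proof of Proposition~\ref{prop:fail} (A dominant type)]
Let $V_\infty=\sup V$ and $\pi=\Pr(n_1=N\mid n_1\ge1)>0$. In a feasible contract, (BC) gives $t_1\le V_\infty$, so (IR) gives $m_1\le M\triangleq(V_\infty-f_1)/c_1$. Applying (BC) again,
\[
t_1\le\beta\triangleq\pi V(NM)+(1-\pi)V_\infty<V_\infty,
\]
where $\beta$ does not depend on $c_2$. If (R) held, we would have
\[
f_2\le u_2=t_1-c_2m_1\le\beta.
\]
But $f_2\ge V(x)-c_2x$ for every $x$, so $f_2\to V_\infty$ as $c_2\to0$. Hence $f_2>\beta$ for all small $c_2$, and (R) is impossible.

In the stated instance, $V_\infty=1$ and $f_i=(1-\sqrt{c_i})^2$. Thus $f_1=1/4$, $M=3$ and $\pi=1/3$, and
\[
\beta=\frac13\cdot\frac67+\frac23=\frac{20}{21}<0.96<\Big(\frac{49}{50}\Big)^2=f_2.\qedhere
\]
\end{proof}

\section{Supplementary Sections}
\subsection{Related Work}
Lemma~\ref{lem:adj} is the classical passage from local to global incentive constraints under single crossing; see \citet{maskin1984}, \citet{bolton2005} and, for general domains, \citet{carroll2012}. The classical proof that downward comparisons bind raises the payments of all types above a slack comparison. A recent instance appears in \citet{yang2026}. That proof needs the participation constraints of those types to be slack, which can fail when outside options depend on the type \citep{lewis1989,jullien2000}. Claim~3 is the classical move, stopped just before the first type whose participation constraint binds.

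In CML, \citet{karimireddy2022} use model accuracy as a reward. Their Appendix~B treats two unverifiable cost levels and discusses a regime in which the low-cost agent contributes as much as under known costs. That regime is a precursor, in a different formulation, of the exception described here.

The closest work is WWLL, to whom the model, the reduction and the two companion properties are due. Moving an option along its owner's isoprofit line is the idea of their Lemma~3. Claim~1 takes only a small step along this line, which removes the linear systems and the induction, exposes the relevant ceiling, and covers weak efficiency as well. Their appendix on type selection observes that no type envies a stand-alone option, a property related to the homogeneity condition of \citet{jullien2000}. What we add is the use of that option, through Claim~2, to show that the stopped move in Claim~3 is always feasible. This replaces the six lemmas behind their break-even condition and leads to formula \eqref{eq:slack}. We know of no earlier statement of this formula or of the counterexample.

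\subsection{Existence of an Optimal Contract}
\tldr{Could the statements about optimal contracts be vacuous, in particular in the counterexample?}{No. The feasible set is always nonempty and compact.}
The menu of stand-alone options satisfies (IR) with equality, (IC) by the definition of $f_i$, and (BC) by (S). Every feasible contract obeys $f_i\le t_i\le v(1)$ and $0\le m_i\le(v(1)-f_i)/c_i$. The constraints are closed and the objective is continuous, so the maximum is attained.

\subsection{Limitations}
\tldr{Can one tell whether the reduction holds before solving the problem?}{Corollary~\ref{cor:large} and Proposition~\ref{prop:fail} decide this in some instances, but not in all.}
The exact criterion \eqref{eq:crit} refers to the optimal contributions. We do not give a necessary and sufficient condition in terms of $a,v,c,p,N$ alone. Computation does not require one, since the problem with constraints (IR), (BC) and \eqref{eq:adj} is valid in every instance.

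\end{document}
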